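\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\DeclareMathOperator{\diag}{diag}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\av}[1]{\langle #1 \rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Power-limiting droop control with filtered measurements: a sharp gain threshold and exponential convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iraniparast and Gro\ss{} proved that the projected networked dynamics of power-limiting droop control are globally asymptotically stable with respect to the optimizers of a constrained flow problem when flows are linear and measurements are instantaneous. Under the same feasibility assumptions, we allow strongly monotone Lipschitz flows and a first-order measurement filter at every node. We identify an explicit threshold, determined by the droop coefficient and the proportional limiter gain, for the product of the filter time constant and the integral gain. If every node is below its threshold, then on any connected graph all solutions converge exponentially, at a rate independent of the initial condition, after a transient whose duration is at most linear in the initial distance. This linear growth cannot be avoided. Conversely, any node above its threshold can be placed in a network with linear flows whose other nodes are all below their thresholds and which oscillates forever. The case of equality is left open. For lossless ac power flow with steady-state angle differences below $\pi/2$, the same gain condition gives exponential stability with an explicit estimate of the region of attraction.
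\end{abstract}
\begin{IEEEkeywords}
Grid-forming control, power limiting, projected dynamics, passivity
\end{IEEEkeywords}

\section{Introduction}
Grid-forming converters have to synchronize and share load without exceeding the power that their sources can deliver. Power-limiting droop control~\cite{DLK2019} addresses this task by adding two one-sided proportional-integral (PI) limiters to the droop law. Because a converter is usually tuned without knowledge of the grid in which it will operate, one would like to know which tunings are stable in every network.

Iraniparast and Gro\ss{}~\cite{IG2024} observed that, in edge coordinates, a network of such converters follows the primal-dual dynamics~\cite{CMC2016} of a constrained flow problem. Their main result~\cite[Thm.~1]{IG2024} is global asymptotic stability with respect to the Karush-Kuhn-Tucker (KKT) points, together with frequency synchronization. It provides no rate. To obtain one, the same authors replaced the controller by a projection-free variant~\cite{IG2026} that builds on~\cite{QL2019,TQL2020}. They proved that this variant is semi-globally exponentially stable, with an explicit rate bound that depends on the initial distance to the KKT points. Both works assume linear flows and instantaneous power measurements.

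In practice, the measured power is low-pass filtered, which for conventional droop control amounts to virtual inertia~\cite{DS2014}. Once a limiter is engaged, the filter is in series with two integrators and the primal-dual interpretation is lost. Network-independent stability certificates are available for linear bus dynamics~\cite{PM2019,SG2026}. However, a converter that operates at its power limit sits on a kink of the control law, and its integrators switch on and off during transients. To the best of our knowledge, no exact gain condition is known for this setting.

Our main contribution is such a condition. For a node with droop coefficient $m$, limiter gains $k_P$ and $k_I$, and filter time constant $\tau \geq 0$, it reads $\tau k_I<\kappa(m,k_P)$, where
\begin{align}\label{eq:kappa}
\kappa \coloneqq \begin{cases} \frac14\Big(m+2k_P+\sqrt{m^2-\frac12 k_P^2}\Big), & k_P \leq \frac43 m,\\ m, & k_P \geq \frac43 m. \end{cases}
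\end{align}
Suppose that loads and setpoints are feasible and that the flows are strongly monotone and Lipschitz. If all nodes meet the condition, we show that every solution converges exponentially at a common rate after a transient that is at most linear in the initial distance. The condition always holds for $\tau=0$. Thus, we recover~\cite[Thm.~1]{IG2024} and obtain, for the original projected controller, a stronger form of stability than the one established in~\cite{IG2026} for the modified controller.

Moreover, we show that $\kappa$ cannot be increased for any $m$ and $k_P$: a single node with $\tau k_I>\kappa$ sustains an oscillation in a suitably chosen network. Converse passivity theorems~\cite{CH1988,KS2018} do not give this conclusion, because they admit arbitrary passive environments. Here the environment has to be a finite graph with linear flows whose nodes run the same control law and meet the gain condition.

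Sec.~\ref{sec:model} presents the model and the main results. Stability is proved in Sec.~\ref{sec:stab} and sharpness in Sec.~\ref{sec:sharp}. Sec.~\ref{sec:app} treats ac power flow and discusses tuning, and Sec.~\ref{sec:concl} lists open questions.

\subsection*{Notation}
We write $[a]_+=\max\{a,0\}$, $\one$ for the vector of ones, $\norm{\cdot}$ for the Euclidean norm, and $\norm{\xi}_{\mc S}$ for the distance from $\xi$ to a set $\mc S$. The projection onto the tangent cone of $\R_{\geq0}$ at $\mu$ is $\Pi_\mu(v)=v$ if $\mu>0$ and $\Pi_0(v)=[v]_+$. Solutions are understood in the sense of Carath\'eodory, and relations that involve their derivatives hold almost everywhere. The mean of a periodic function $g$ is $\av{g}$.

\section{Network model and control}\label{sec:model}
\subsection{Network model}
Let $\mc G$ be a connected undirected graph with nodes $\mc N=\{1,\ldots,n\}$, $n\geq2$, and oriented incidence matrix $B\in\R^{n\times e}$. The nodal variables $\theta\in\R^n$ and a constant load $P_L\in\R^n$ determine the injections
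\begin{align}\label{eq:flow}
P = Bf(B^\tr\theta)+P_L,
\end{align}
where $f(\eta)=(f_1(\eta_1),\ldots,f_e(\eta_e))$ collects the edge flows.
\begin{assumption}[\textbf{Monotone flows}]\label{as:flow}
Each $f_j:\R\to\R$ is continuously differentiable, and $0<\underline{w}\leq f_j'\leq\overline{w}<\infty$.
\end{assumption}
The flows are called \emph{linear} if $f_j(\eta_j)=w_j\eta_j$ with $w_j>0$. This is the model of~\cite{IG2024,IG2026}.

\subsection{Objective and preliminary results}
Given weights $m_i>0$, setpoints $P^\star$, and limits $P_\ell$ and $P_u$, the constrained flow problem is
\begin{align}\label{eq:cfp}
\min_{\theta,P}\ \tfrac12\sum_{i\in\mc N} m_i(P_i-P_i^\star)^2 \ \text{ s.t. } \eqref{eq:flow},\ P_\ell\leq P\leq P_u.
\end{align}
We keep the two feasibility assumptions of~\cite{IG2024}.
\begin{assumption}[\textbf{Feasible loads and setpoints}]\label{as:feas}
It holds that $\one^\tr P_\ell<\one^\tr P_L<\one^\tr P_u$, and $P_{\ell,i}<P^\star_i<P_{u,i}$ for all $i\in\mc N$.
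\end{assumption}
The Jacobian of \eqref{eq:flow} is symmetric, and its kernel is spanned by $\one$. Hence the KKT conditions of \eqref{eq:cfp} consist of feasibility and the existence of $\mu_\ell,\mu_u\in\R^n_{\geq0}$ and $\omega_s\in\R$ such that, for all $i\in\mc N$,
\begin{subequations}\label{eq:kkt}
\begin{gather}
m_i(P^\star_i-P_i)-\mu_{u,i}+\mu_{\ell,i}=\omega_s,\\
\mu_{u,i}(P_{u,i}-P_i)=\mu_{\ell,i}(P_i-P_{\ell,i})=0.
\end{gather}
\end{subequations}

\begin{proposition}[\textbf{KKT points}]\label{prop:kkt}
Under Assumptions~\ref{as:flow} and~\ref{as:feas}, the KKT conditions have a solution $(\bar\theta,\bar P,\bar\mu_\ell,\bar\mu_u,\omega_s)$, which is unique up to adding multiples of $\one$ to $\bar\theta$. Only $\bar\theta$ depends on the edges and flows. Moreover, some node $r$ satisfies $P_{\ell,r}<\bar P_r<P_{u,r}$.
\end{proposition}
\begin{proof}
The map $\theta\mapsto Bf(B^\tr\theta)$ is the gradient of
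\begin{align}\label{eq:U}
U(\theta)\coloneqq\sum\nolimits_{j=1}^e\int_0^{(B^\tr\theta)_j}f_j(\eta)\,\mathrm{d}\eta .
\end{align}
Since $U$ is strongly convex on $\one^\perp$, this map is a bijection of $\one^\perp$. Thus \eqref{eq:flow} is solvable for $\theta$ exactly when $\one^\tr P=\one^\tr P_L$, and the solution is unique modulo $\one$.

For fixed $\omega_s$, the limits and \eqref{eq:kkt} force $P_i$ to be the projection of $P_i^\star-\omega_s/m_i$ onto $[P_{\ell,i},P_{u,i}]$, and they determine the multipliers. The sum of these projections is continuous and non-increasing in $\omega_s$ and ranges over $[\one^\tr P_\ell,\one^\tr P_u]$. It therefore equals $\one^\tr P_L$ for some $\omega_s$. A node can be at its upper limit only if $\omega_s<0$ and at its lower limit only if $\omega_s>0$ (cf.~\cite[Prop.~2]{IG2024}). If all nodes were at a limit, $\one^\tr P_L$ would thus equal $\one^\tr P_u$ or $\one^\tr P_\ell$, which is excluded. Hence $r$ exists, the sum is strictly decreasing near $\omega_s$, and $\omega_s$ is unique.
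\end{proof}

\subsection{Networked dynamics with filtered measurements}
Node $i$ has gains $k_{P,i},k_{I,i}>0$ and a filter time constant $\tau_i\geq0$. With $\omega_i\coloneqq\dot\theta_i$, its dynamics are
\begin{subequations}\label{eq:dyn}
\begin{align}
\tau_i\dot p_i&=P_i-p_i,\\
\dot\theta_i&=m_i(P_i^\star-p_i)-k_{P,i}[p_i-P_{u,i}]_+-\mu_{u,i}\nonumber\\
&\quad+k_{P,i}[P_{\ell,i}-p_i]_++\mu_{\ell,i},\\
\dot\mu_{\ell,i}&=\Pi_{\mu_{\ell,i}}\big(k_{I,i}(P_{\ell,i}-p_i)\big),\\
\dot\mu_{u,i}&=\Pi_{\mu_{u,i}}\big(k_{I,i}(p_i-P_{u,i})\big).
\end{align}
\end{subequations}
If $\tau_i=0$, then $p_i=P_i$ is not a state. The state $\xi$ collects $\theta$, the $p_i$ with $\tau_i>0$, $\mu_\ell$, and $\mu_u$. It evolves in the polyhedron $\mc D$ defined by $\mu_\ell,\mu_u\geq0$. The projection of a globally Lipschitz vector field onto the tangent cones of a polyhedron has a unique solution on $[0,\infty)$ from every point of the polyhedron~\cite{DN1993}. Under Assumption~\ref{as:flow}, this applies to \eqref{eq:flow}, \eqref{eq:dyn}. For linear flows and $\tau_i=0$, the rescaling $\mu=\sqrt{k_I}\lambda$ turns \eqref{eq:dyn} into the networked dynamics of~\cite{IG2024}.

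\begin{definition}[\textbf{Set of KKT points}]
$\mc S\subset\mc D$ is the set of states with $\theta\in\bar\theta+\R\one$, $p=\bar P$, $\mu_\ell=\bar\mu_\ell$, and $\mu_u=\bar\mu_u$.
\end{definition}

\subsection{Main results}
\begin{condition}[\textbf{Local gain condition}]\label{cond}
Node $i$ satisfies $\tau_ik_{I,i}<\kappa(m_i,k_{P,i})$, with $\kappa$ given by \eqref{eq:kappa}.
\end{condition}

\begin{theorem}[\textbf{Global convergence at a uniform exponential rate}]\label{thm:main}
Let Assumptions~\ref{as:flow} and~\ref{as:feas} hold, and let every node satisfy Condition~\ref{cond}. Then there exist $C,\gamma,T>0$ such that every solution of \eqref{eq:flow}, \eqref{eq:dyn} in $\mc D$ satisfies
\begin{align}\label{eq:main}
\norm{\xi(t)}_{\mc S}+\norm{\omega(t)-\omega_s\one}\leq C\rho_0\,\mathrm{e}^{-\gamma[t-T\rho_0]_+}
\end{align}
for all $t\geq0$, where $\rho_0\coloneqq\norm{\xi(0)}_{\mc S}$.
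\end{theorem}
The constants depend on the network and its parameters, but not on $\xi(0)$. In particular, \eqref{eq:main} implies global asymptotic stability with respect to $\mc S$. It also implies semi-global exponential stability with the same rate $\gamma$ on all sets $\{\rho_0\leq\text{const}\}$.

\begin{remark}[\textbf{The transient is unavoidable}]
Since $\Pi_\mu(v)\geq v$, the sum $\mu_{u,r}+\mu_{\ell,r}$ decreases at a rate of at most $b\coloneqq k_{I,r}(P_{u,r}-P_{\ell,r})$. Start from a point of $\mc S$ with $\mu_{u,r}$ changed from $0$ to $\rho_0$. Then $\sqrt2\norm{\xi(t)}_{\mc S}\geq\rho_0-bt$. Hence $T\rho_0$ in \eqref{eq:main} cannot be replaced by a function that is $o(\rho_0)$ as $\rho_0\to\infty$, and global exponential stability never holds.
\end{remark}

\begin{theorem}[\textbf{Sharpness of the threshold}]\label{thm:sharp}
Let node $1$ have any gains with $\tau_1k_{I,1}>\kappa(m_1,k_{P,1})$ and any $P_{\ell,1}<P_1^\star<P_{u,1}$. There exist a connected graph with linear flows, a load $P_L$, and parameters for the other nodes such that Assumption~\ref{as:feas} holds, all other nodes satisfy Condition~\ref{cond}, and \eqref{eq:flow}, \eqref{eq:dyn} has a solution along which $P$ and $\omega$ are periodic and $P_1$ is not constant. This solution does not converge to $\mc S$, and its frequencies do not synchronize.
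\end{theorem}

\section{Stability analysis}\label{sec:stab}
\subsection{Overview and proof strategy}
We first show that each node is strictly passive relative to its steady state, wherever that steady state lies between the limits. Adding the nodal storage functions to the energy of the network gives a weak Lyapunov function, which is then made strict.

This architecture is standard. It draws on equilibrium-independent passivity~\cite{HAP2011}, passivity of projected integrators~\cite{WA2004}, Bregman storage functions~\cite{DM2018}, and strictification by cross terms~\cite{WDM2018}. The specific difficulty is that, behind a filter, each running integrator generates energy, and both integrators of a node can run at once. We compensate for this with storage terms that are linear in the multipliers. Choosing their coefficients optimally produces \eqref{eq:kappa}.

\subsection{Dissipativity of the nodal dynamics}
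In this subsection we omit the node index. Let
\begin{align*}
\hat k\coloneqq\min\{k_P,\tfrac43m\},\qquad \sigma\coloneqq\tfrac12\Big(m+\sqrt{m^2-\tfrac12\hat k^2}\Big).
\end{align*}
Then $\hat k/2\leq 2m/3\leq\sigma<m$ and
\begin{align}\label{eq:id}
2\kappa=\hat k+\sigma,\qquad 8\sigma(m-\sigma)=\hat k^2.
\end{align}
These identities give $m-\kappa=(2\sigma-\hat k)^2/(8\sigma)$ and $2\kappa-m=\hat k-\hat k^2/(8\sigma)$. Therefore
\begin{align}\label{eq:kbounds}
m/2<\kappa\leq m,\qquad 2\kappa<m+k_P.
\end{align}
Define the margins $d_u\coloneqq P_u-\bar P\geq0$ and $d_\ell\coloneqq\bar P-P_\ell\geq0$, their sum $\Delta\coloneqq P_u-P_\ell$, and
\begin{align}\label{eq:phi}
\phi(x)\coloneqq mx+k_P[x-d_u]_+-k_P[-x-d_\ell]_+.
\end{align}
With $\alpha\coloneqq\sigma/(2\kappa)\geq\frac13$, let
\begin{align*}
\alpha_u&\coloneqq\alpha d_u(1+2d_\ell/\Delta), & q_u(x)&\coloneqq(x-d_u)(x+\alpha_u),\\
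\alpha_\ell&\coloneqq\alpha d_\ell(1+2d_u/\Delta), & q_\ell(x)&\coloneqq(x+d_\ell)(x-\alpha_\ell).
\end{align*}

\begin{lemma}[\textbf{Pointwise inequality}]\label{lem:alg}
For all $x\in\R$, it holds that $x\phi(x)\geq\kappa\big([q_u(x)]_++[q_\ell(x)]_+\big)$.
\end{lemma}
\begin{proof}
The claim is trivial at $x=0$. It is homogeneous in $(x,d_u,d_\ell)$, it is invariant under $(x,d_u,d_\ell)\mapsto(-x,d_\ell,d_u)$, and $x\phi(x)$ does not increase when $k_P$ is replaced by $\hat k$. We may thus assume $x>0$, $d_u+d_\ell=1$, and $k_P=\hat k$.

If $x\leq d_u$, then $q_u\leq0$, and $\alpha\geq\frac13$ yields
\begin{align*}
q_\ell-x^2&\leq d_\ell\big(x-\tfrac13(1+2d_u)(x+d_\ell)\big)\\
&=\tfrac13d_\ell^2(2x-1-2d_u)\leq0.
\end{align*}
The claim follows from $x\phi(x)=mx^2$ and $\kappa\leq m$.

If $x>d_u$, then $q_u>0$ and $x\phi(x)=mx^2+\hat kx(x-d_u)$. We have to bound both $\kappa q_u$ and $\kappa(q_u+q_\ell)$. From $\alpha_u\leq3\alpha d_u$ and $(x-d_u)(x+3d_u)\leq\frac43x^2$ we get
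\begin{align*}
\kappa q_u\leq\tfrac{\hat k}{2}x(x-d_u)+\tfrac{\sigma}{2}(x-d_u)(x+3d_u)\leq x\phi(x).
\end{align*}
Next, $\alpha_u-\alpha_\ell=\alpha(d_u-d_\ell)$ and $d_u\alpha_u+d_\ell\alpha_\ell=\alpha$, so that $q_u+q_\ell=2x^2-(1-\alpha)(2d_u-1)x-\alpha$. By \eqref{eq:id},
\begin{align*}
x\phi(x)-\kappa(q_u+q_\ell)&=(m-\sigma)x^2-\tfrac{\hat k}{2}x+\tfrac{\sigma}{2}\\
&=(\hat kx-2\sigma)^2/(8\sigma)\geq0.\qedhere
\end{align*}
\end{proof}

Consider the errors $x\coloneqq p-\bar P$, $\tilde P\coloneqq P-\bar P$, $\tilde\mu_u\coloneqq\mu_u-\bar\mu_u$, and $\tilde\mu_\ell\coloneqq\mu_\ell-\bar\mu_\ell$, and let $\nu\coloneqq\tilde\mu_u-\tilde\mu_\ell$. By \eqref{eq:kkt} and \eqref{eq:dyn},
\begin{align}\label{eq:err}
\tilde P=x+\tau\dot x,\qquad\omega_s-\omega=\phi(x)+\nu.
\end{align}
The nodal storage function is $S\coloneqq S^0+\tau(\alpha_u\mu_u+\alpha_\ell\mu_\ell)$, where
\begin{align*}
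S^0\coloneqq\tau\int_0^x\phi(y)\,\mathrm{d}y+\tau x\nu+\frac{\tilde\mu_u^2+\tilde\mu_\ell^2}{2k_I}.
\end{align*}

\begin{lemma}[\textbf{Strict passivity}]\label{lem:pass}
If $\tau k_I<\kappa$, there exists $c>0$ such that $S\geq S^0\geq c(\tau x^2+\tilde\mu_u^2+\tilde\mu_\ell^2)$ whenever $\mu_u,\mu_\ell\geq0$. Moreover, along solutions,
\begin{align*}
\dot S\leq(\omega_s-\omega)\tilde P-\big(1-\tfrac{\tau k_I}{\kappa}\big)mx^2-d_u\mu_u-d_\ell\mu_\ell.
\end{align*}
\end{lemma}
\begin{proof}
The lower bound is clear for $\tau=0$. Let $\tau>0$ and, by symmetry, $x\geq0$. If $d_u>0$, then $\tilde\mu_u=\mu_u\geq0$ and
\begin{align*}
S^0\geq\tfrac12\tau mx^2-\tau x\tilde\mu_\ell+(\tilde\mu_u^2+\tilde\mu_\ell^2)/(2k_I).
\end{align*}
This form is positive definite because $\tau k_I<m$ by \eqref{eq:kbounds}. If $d_u=0$, the integral in $S^0$ equals $\frac12(m+k_P)x^2$. Then $S^0$ is a quadratic form, which is positive definite because $2\tau k_I<m+k_P$.

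Along solutions, either $\dot\mu_u=k_I(x-d_u)$, or $\dot\mu_u=0$ with $\mu_u=0$ and $x<d_u$. In the second case, $\tilde\mu_u(x-d_u)\geq0$. Since $d_u\bar\mu_u=0$, both cases give
\begin{align*}
\tilde\mu_u\dot\mu_u/k_I&\leq x\tilde\mu_u-d_u\mu_u, & (\alpha_u+x)\dot\mu_u&\leq k_I[q_u]_+.
\end{align*}
In the same way,
\begin{align*}
\tilde\mu_\ell\dot\mu_\ell/k_I&\leq-x\tilde\mu_\ell-d_\ell\mu_\ell, & (\alpha_\ell-x)\dot\mu_\ell&\leq k_I[q_\ell]_+.
\end{align*}
Differentiating $S$ and using these four bounds, we obtain
\begin{align*}
\dot S\leq{}&\tau\dot x(\phi(x)+\nu)+x\nu-d_u\mu_u-d_\ell\mu_\ell\\
&+\tau k_I([q_u]_++[q_\ell]_+).
\end{align*}
By \eqref{eq:err}, the first two terms equal $(\omega_s-\omega)\tilde P-x\phi(x)$. Lemma~\ref{lem:alg} and $x\phi(x)\geq mx^2$ complete the proof.
\end{proof}

\subsection{A strict Lyapunov function}
For the rest of this section, the hypotheses of Theorem~\ref{thm:main} are in force. We write $a\lesssim b$ if $a\leq cb$ for a constant $c$ that depends neither on the state nor on time, and $a\asymp b$ if $a\lesssim b\lesssim a$. The constants $c_1,\ldots,c_5$ are positive and of the same kind.

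Call a multiplier \emph{slack} if its margin $d_{u,i}$ or $d_{\ell,i}$ is positive. Slack multipliers vanish on $\mc S$. Let $s\geq0$ denote their sum. The other multiplier errors are collected in $\zeta\in\R^n$, with $\zeta_i=\tilde\mu_{u,i}$ if $d_{u,i}=0$, $\zeta_i=-\tilde\mu_{\ell,i}$ if $d_{\ell,i}=0$, and $\zeta_i=0$ otherwise. Then
\begin{align}\label{eq:zeta}
\zeta_r=0,\qquad\norm{\nu-\zeta}\leq s,\qquad|\dot\zeta_i|\leq k_{I,i}|x_i|.
\end{align}
We measure angles relative to node $r$ and set $\vartheta\coloneqq\theta-\bar\theta-(\theta_r-\bar\theta_r)\one$. Assumption~\ref{as:flow} and connectivity give $\tilde P^\tr\vartheta\geq\underline{w}\norm{B^\tr\vartheta}^2\gtrsim\norm{\vartheta}^2$ and $\norm{\tilde P}\lesssim\norm{\vartheta}$. Hence $\norm{\tilde P}\asymp\norm{\vartheta}$, and $\rho\coloneqq\norm{\xi}_{\mc S}$ satisfies
\begin{align}\label{eq:rho}
\rho^2\asymp\norm{\tilde P}^2+\norm{\zeta}^2+\norm{x}^2+s^2.
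\end{align}
Moreover, $\dot P=B\diag\{f_j'\}B^\tr\omega$ and \eqref{eq:err} imply
\begin{align}\label{eq:Pdot}
\norm{\dot P}\lesssim\norm{\omega-\omega_s\one}\lesssim\rho.
\end{align}

With $U$ from \eqref{eq:U}, define
\begin{align}\label{eq:V}
V\coloneqq U(\theta)-U(\bar\theta)-\nabla U(\bar\theta)^\tr(\theta-\bar\theta)+\sum\nolimits_{i\in\mc N}S_i.
\end{align}
The sum of the first three terms is $\asymp\norm{\vartheta}^2$, and its derivative is $\tilde P^\tr\omega=\tilde P^\tr(\omega-\omega_s\one)$. The coefficients $\alpha_{u,i}$ and $\alpha_{\ell,i}$ are nonzero only for slack multipliers. Thus, Lemma~\ref{lem:pass} gives
\begin{align}\label{eq:Vprop}
\rho^2\lesssim V\lesssim\rho^2+s,\qquad\dot V\leq-c_1(\norm{x}^2+s).
\end{align}

\begin{lemma}[\textbf{Strict Lyapunov function}]\label{lem:strict}
Let $W\coloneqq\vartheta^\tr\zeta-\sum_i\tau_ix_i\tilde P_i$. For sufficiently small $\varepsilon>0$, the function $\mc V\coloneqq V+V^{3/2}+\varepsilon W$ satisfies $\mc V\asymp V+V^{3/2}$ on $\mc D$, and there exists $\gamma>0$ such that $\dot{\mc V}\leq-2\gamma\min\{\mc V,\mc V^{2/3}\}$ along all solutions.
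\end{lemma}
\begin{proof}
By \eqref{eq:err}, $\dot\vartheta_i=-\phi_i(x_i)-\nu_i+\phi_r(x_r)+\nu_r$. Hence \eqref{eq:zeta} gives $\norm{\dot\vartheta+\zeta}\lesssim\norm{x}+s$. Using also $\tau_i\dot x_i=\tilde P_i-x_i$, which remains valid for $\tau_i=0$, and \eqref{eq:Pdot}, we obtain
\begin{align*}
\dot W&\leq-\norm{\zeta}^2-\norm{\tilde P}^2+c_2\rho(\norm{x}+s)\\
&\leq-c_3\rho^2+c_4(\norm{x}^2+s^2).
\end{align*}
The second step uses \eqref{eq:rho} and Young's inequality. Since $s\lesssim\sqrt V$, \eqref{eq:Vprop} implies
\begin{align*}
\tfrac{\mathrm{d}}{\mathrm{d}t}(V+V^{3/2})=(1+\tfrac32\sqrt V)\dot V\leq-c_5(\norm{x}^2+s+s^2).
\end{align*}
Because $|W|\lesssim\rho^2\lesssim V$, we can take $\varepsilon\leq c_5/c_4$ so small that $\varepsilon|W|\leq V/2$. Then $\mc V\asymp V+V^{3/2}$ and
\begin{align*}
-\dot{\mc V}\geq\varepsilon c_3\rho^2+c_5s\gtrsim V\gtrsim\min\{\mc V,\mc V^{2/3}\}.&\qedhere
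\end{align*}
\end{proof}

\subsection{Proof of the main stability result}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:Pdot}, it suffices to bound $\rho(t)$. Let $d$ be the smallest positive margin. By \eqref{eq:Vprop}, $\rho(t)^2\lesssim V(0)\lesssim\rho_0^2+\rho_0$. We can therefore fix $\delta\in(0,1]$ with $\delta\leq\min_ik_{I,i}d/2$ such that $\rho_0\leq\delta$ implies $\mc V(0)\leq1$ and $\norm{x(t)}\leq d/2$ for all $t\geq0$.

First, let $\rho_0\leq\delta$. Each slack multiplier starts at a value of at most $\delta$, decreases at a rate of at least $k_{I,i}d/2$ until it reaches zero, and stays there. Hence $s(t)\leq s(0)$ and $s(1)=0$. The derivatives of $\tilde P$, $\zeta$, and $x$ are $\lesssim\rho$ in norm. By \eqref{eq:rho} and Gr\"onwall's inequality, $\rho(t)\lesssim\rho_0$ on $[0,1]$. Since $s(1)=0$, it follows that $\mc V(1)\lesssim\rho_0^2$. Lemma~\ref{lem:strict} now gives $\rho(t)\lesssim\rho_0\mathrm{e}^{-\gamma t}$ for all $t\geq0$.

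Next, let $\rho_0>\delta$. Then $V(0)\lesssim\rho_0^2$ and $\mc V(0)\lesssim\rho_0^3$. The first bound gives $\rho(t)\lesssim\rho_0$ for all $t\geq0$. As long as $\mc V\geq1$, Lemma~\ref{lem:strict} shows that $\mc V^{1/3}$ decreases at a rate of at least $2\gamma/3$. Thus $\mc V(T\rho_0)\leq1$ for a constant $T$. For $t\geq T\rho_0$ we conclude that
\begin{align*}
\rho(t)\lesssim\sqrt{\mc V(t)}\leq\mathrm{e}^{-\gamma(t-T\rho_0)}\leq\delta^{-1}\rho_0\mathrm{e}^{-\gamma(t-T\rho_0)}.
\end{align*}
The two cases together prove \eqref{eq:main}.
\end{proof}

\section{Sharpness of the threshold}\label{sec:sharp}
\subsection{Overview and periodic responses}
We first find a periodic injection under which node $1$ generates energy on average. Each harmonic of this injection will be supplied by a lightly damped droop node, called a \emph{resonator}, in the spirit of Foster's synthesis~\cite{F1924}. A resonator keeps oscillating only if it receives energy at its own frequency, whereas node $1$ may absorb energy at some harmonics. We therefore add nodes, called \emph{mixers}, whose limiters move energy between harmonics, as a nonlinear reactance does~\cite{MR1956}. A fixed-point argument then produces an exact solution.

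Let $X$ be the Hilbert space of real, square-integrable functions with a given period and zero mean. For $g\in X$, let $\mc Ig$ be the primitive of $g$ with zero mean. For periodic $g$ with $\av{g}<0$, the Skorokhod reflection
\begin{align*}
R[g](t)\coloneqq\sup\nolimits_{t'\leq t}\int_{t'}^tg(t'')\,\mathrm{d}t''
\end{align*}
is a periodic solution of $\dot\mu=\Pi_\mu(g)$. The supremum is attained within one period of $t$. Hence $R$ is Lipschitz from $L^2$ to $L^\infty$.

For a node with $\tau>0$ and $v=P-P_L\in X$, let $x\in X$ solve $\tau\dot x+x=v$, so that $p=P_L+x$. We use two types of periodic response.
\begin{itemize}
\item Node $1$ has $P_L=P_u$, $\mu_\ell=k_IR[-x-\Delta]$, and $\mu_u=\mu_0+k_I\mc Ix$, where $\mu_0$ is so large that $\mu_u>0$. With $\phi$ from \eqref{eq:phi} for $d_u=0$ and $d_\ell=\Delta$, we have $\omega=m(P^\star-P_u)-\mu_0-Y(v)$, where
\begin{align*}
Y(v)\coloneqq\phi(x)+k_I\mc Ix-\mu_\ell.
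\end{align*}
\item A mixer has $P_L=0<P_u$, $\mu_\ell=0$, and a lower limit that is never reached. Then $\omega=mP^\star-Y(v)$, where
\begin{align*}
Y(v)\coloneqq mx+k_P[x-P_u]_++k_IR[x-P_u].
\end{align*}
\end{itemize}
In both cases, $Y:X\to L^2$ is Lipschitz and commutes with time shifts. It does not depend on $\mu_0$, on $P^\star$, or on the lower limit of a mixer. The free ones among these constants will be chosen last.

\subsection{Energy generation and transfer}
\begin{lemma}[\textbf{Energy generation}]\label{lem:gen}
If node $1$ satisfies $\tau k_I>\kappa$, there is a trigonometric polynomial $v$ with zero mean and $\av{vY(v)}<0$.
\end{lemma}
\begin{proof}
We have $\mu_\ell\dot\mu_\ell=-k_I(x+\Delta)\mu_\ell$ and $\dot\mu_\ell^2=-k_I(x+\Delta)\dot\mu_\ell$. For smooth $x\in X$ and $v=x+\tau\dot x$, integration by parts therefore gives $\av{vY(v)}=J(x)$, where
\begin{align*}
J(x)\coloneqq\av{x\phi(x)}-\tau k_I\av{x^2}+\Delta\av{\mu_\ell}-\tfrac{\tau}{k_I}\av{\dot\mu_\ell^2}.
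\end{align*}
The functional $J$ is defined for all $x\in X$.

Let $a\coloneqq2\sigma/\hat k\geq1$ and $\epsilon,t_0>0$. Let $x$ be the periodic step function that takes the values $-a\Delta$, $a\Delta$, and $\epsilon\Delta$ on consecutive intervals of lengths $(a+1)t_0$, $(a-1)t_0$, and $2at_0/\epsilon$. Its mean is zero. The multiplier $\mu_\ell$ rises from $0$ to $k_I\Delta(a^2-1)t_0$ on the first interval, returns to $0$ at the end of the second, and vanishes on the third. Writing $t_p$ for the period, we get
\begin{align*}
\frac{t_pJ(x)}{t_0\Delta^2}={}&2ma^3+k_Pa(a-1)(2a+1)\\
&-\tau k_I(4a^3-2a)+O(\epsilon+t_0).
\end{align*}
Here $k_P$ can be replaced by $\hat k$, because $a=1$ whenever $k_P\neq\hat k$. By \eqref{eq:id},
\begin{multline*}
2ma^2+\hat k(a-1)(2a+1)-\kappa(4a^2-2)\\
=2(m-\sigma)a^2-\hat ka+\sigma=0.
\end{multline*}
Thus $t_pJ(x)/(t_0\Delta^2)=(\kappa-\tau k_I)(4a^3-2a)+O(\epsilon+t_0)$. We fix $\epsilon$ and $t_0$ so small that $J(x)<0$.

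The Fourier partial sums $x_N$ converge to $x$ in $X$. The corresponding multipliers converge uniformly. Their derivatives are bounded in $L^2$ and hence converge weakly. The first three terms of $J$ therefore converge, and weak lower semicontinuity of the norm gives $\limsup_NJ(x_N)\leq J(x)<0$. Take $v=x_N+\tau\dot x_N$ with $N$ large.
\end{proof}

Denote this polynomial by $v_1$ and the response of node $1$ by $Y_1$. From now on, the period $2\pi/\Omega$ of $X$ is taken to be $4t_p$. Then
\begin{align*}
v_1=\sum\nolimits_{h\in\mc H}\beta_{1h}\dot\chi_h,\qquad\chi_h(t)\coloneqq\cos(h\Omega t+\varphi_h),
\end{align*}
where $\mc H$ is a finite set of positive multiples of four and $\beta_{1h}>0$. After a time shift, $\sin\varphi_h\neq0$ for all $h\in\mc H$. We also define $\chi_1(t)\coloneqq\cos\Omega t$.

\begin{lemma}[\textbf{Energy transfer}]\label{lem:mix}
Let $h\in\mc H$ and $G\neq0$. There is a $\beta>0$ with the following property. For $v=\dot\chi_1+\beta\dot\chi_h$, there are mixers satisfying Condition~\ref{cond} for which $\big(\av{\dot\chi_1Y(v)},\beta\av{\dot\chi_hY(v)}\big)$ is arbitrarily close to $(-G,G)$.
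\end{lemma}
\begin{proof}
The function $\Gamma(\lambda)\coloneqq\av{[\chi_1-\lambda]_+\cos h\Omega t}$ is positive for $\lambda$ slightly below $1$. Since $h$ is even and $h\geq4$,
\begin{align*}
\int_0^1\Gamma(\lambda)\,\mathrm{d}\lambda=\tfrac12\av{[\chi_1]_+^2\cos h\Omega t}=\tfrac14\av{\chi_1^2\cos h\Omega t}=0.
\end{align*}
Hence $\Gamma$ takes both signs on $(0,1)$. We can thus choose $\lambda\in(0,1)$ such that $\av{[\chi_1-\lambda]_+\dot\chi_h}=-h\Omega\Gamma(\lambda)\sin\varphi_h$ has the sign of $G$. For small $\beta>0$, the sign persists when $\chi_1$ is replaced by $q\coloneqq\chi_1+\beta\chi_h$. Then $K\beta\av{[q-\lambda]_+\dot\chi_h}=G$ for some $K>0$.

Set $m=k_P=K\tau$, $k_I=1/\tau$, and $P_u=\lambda/\tau$. By \eqref{eq:kbounds}, Condition~\ref{cond} holds once $K\tau\geq2$. As $\tau\to\infty$, the input $v=\dot q$ gives $\tau x\to q$ uniformly, and therefore $Y(v)\to y\coloneqq K(q+[q-\lambda]_+)$ uniformly. Since $\av{\dot\chi_hq}=0$, we have $\beta\av{\dot\chi_hy}=G$. Since $y$ is a function of $q$, we have $\av{\dot qy}=0$, and hence $\av{\dot\chi_1y}=-G$.
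\end{proof}

\subsection{Construction of the oscillating network}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Step 1 (mixers).} By Lemma~\ref{lem:gen}, the numbers $F_h\coloneqq\beta_{1h}\av{\dot\chi_hY_1(v_1)}$, $h\in\mc H$, have a negative sum. Choose $\epsilon>0$ such that the numbers $G_h\coloneqq-F_h-\epsilon$ are nonzero and have a positive sum. For each $h\in\mc H$, take a mixer from Lemma~\ref{lem:mix} with $G=G_h$.

Let $\mc A$ consist of node $1$ and the mixers, and let $\mc H_1\coloneqq\mc H\cup\{1\}$. The input assigned to $i\in\mc A$ has the form $v_i=\sum_{h\in\mc H_1}\beta_{ih}\dot\chi_h$ with $\beta_{ih}\geq0$. The sums
\begin{align*}
E_h\coloneqq\sum\nolimits_{i\in\mc A}\beta_{ih}\av{\dot\chi_hY_i(v_i)}
\end{align*}
can be made arbitrarily close to $-\epsilon$ for $h\in\mc H$ and to $-\sum_{h'\in\mc H}G_{h'}$ for $h=1$. Fix the mixers so that $E_h<0$ for all $h\in\mc H_1$.

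\emph{Step 2 (graph).} For each $h\in\mc H_1$, add a resonator, that is, a node with zero load whose limits are never reached and whose multipliers vanish. Join it to every $i\in\mc A$ with $\beta_{ih}>0$ by an edge of weight $\delta\beta_{ih}$, where $\delta>0$ is small. The resulting graph is connected, and $\beta_h\coloneqq\sum_i\beta_{ih}>0$.

We seek a solution in which node $i\in\mc A$ has the angle $\omega_0t+\vartheta_i$ and resonator $h$ has the angle $\omega_0t+Z_h$, where $\omega_0$ is constant and
\begin{align*}
Z_h=-\dot\chi_h/\delta+z_h.
\end{align*}
Here $\vartheta_i,z_h\in X$, and $z_h$ has no $h$-th harmonic. The injection of $i\in\mc A$ is then $P_{L,i}+v_i+\tilde v_i$, with
\begin{align}\label{eq:fix}
\tilde v_i=\delta\sum\nolimits_{h\in\mc H_1}\beta_{ih}(\vartheta_i-z_h).
\end{align}
Give resonator $h$ the droop coefficient $1/D_h$, the time constant $M_h/D_h$, and the setpoint $D_h\omega_0$, with $M_h,D_h>0$ to be determined. With the filter state $-D_h\dot Z_h$, its dynamics reduce to
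\begin{align}\label{eq:res}
M_h\ddot Z_h+D_h\dot Z_h+\delta\beta_hZ_h=\delta g_h,\quad g_h\coloneqq\sum_{i\in\mc A}\beta_{ih}\vartheta_i.
\end{align}

\emph{Step 3 (fixed point).} Given any $\tilde v\in X^{|\mc A|}$, define $y_i\coloneqq Y_i(v_i+\tilde v_i)$ and $\vartheta_i\coloneqq-\mc I(y_i-\av{y_i})$. Write the $h$-th harmonic of $g_h$ as $a_h\dot\chi_h+b_h\ddot\chi_h$. At $\tilde v=0$,
\begin{align*}
b_h\av{\ddot\chi_h^2}=\av{g_h\ddot\chi_h}=-\av{\dot g_h\dot\chi_h}=E_h<0.
\end{align*}
Hence there is a closed ball $\mc B\subset X^{|\mc A|}$ around $0$, independent of $\delta$, on which all $b_h$ are negative. On $\mc B$, the coefficients $a_h$ and $b_h$ are bounded, and $\vartheta_i$ and $g_h$ are bounded in the Sobolev space $H^1$.

The $h$-th harmonic of \eqref{eq:res} holds if we choose
\begin{align*}
M_h=\frac{\delta\beta_h+\delta^2a_h}{h^2\Omega^2},\qquad D_h=-\delta^2b_h.
\end{align*}
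Both numbers are positive on $\mc B$ for small $\delta$. The other harmonics of \eqref{eq:res} hold if the Fourier coefficients of $z_h$ are
\begin{align*}
\hat z_h(k)=\frac{\hat g_h(k)}{\beta_h-(\beta_h+\delta a_h)k^2/h^2-\sqrt{-1}\,\delta b_hk\Omega}
\end{align*}
for all integers $k\notin\{0,\pm h\}$. For small $\delta$, the real part of the denominator is bounded away from zero, uniformly in $k$, $\delta$, and $\tilde v\in\mc B$, and its modulus grows like $k^2$. Thus $z_h$ belongs to $H^2$, is bounded in $H^1$ uniformly in $\delta$ and $\tilde v$, and depends continuously on $\tilde v$ as an element of $X$.

The right-hand side of \eqref{eq:fix} is therefore a continuous map from $\mc B$ to $X^{|\mc A|}$ whose values have $H^1$-norm $O(\delta)$. For small $\delta$, it maps $\mc B$ into a compact subset of $\mc B$. By Schauder's theorem, it has a fixed point. We take $\delta$ so small that also $v_1+\tilde v_1\neq0$, and we fix $M_h$ and $D_h$ at their values at the fixed point.

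\emph{Step 4 (constants).} The equations $\omega_i=\omega_0+\dot\vartheta_i$, $i\in\mc A$, hold if
\begin{align*}
\mu_0=m_1(P_1^\star-P_{u,1})-\av{y_1}-\omega_0
\end{align*}
and $m_iP_i^\star=\omega_0+\av{y_i}$ for every mixer. Choose $\omega_0$ so negative that $\mu_{u,1}(t)>0$ for all $t$ and $P_i^\star<0$ for all nodes $i\neq1$. For $i\neq1$, choose $P_{\ell,i}$ below both $P_i^\star$ and $\min_tp_i(t)$. For each resonator, choose a positive $P_{u,i}$ above $\max_tp_i(t)$, any $k_{P,i}>0$, and $k_{I,i}>0$ small enough for Condition~\ref{cond}.

We have now constructed a solution of \eqref{eq:flow}, \eqref{eq:dyn}. Assumption~\ref{as:feas} holds because $\one^\tr P_L=P_{u,1}$ and $P_{\ell,i}<P^\star_i<0<P_{u,i}$ for all $i\neq1$. The function $P_1-P_{u,1}=v_1+\tilde v_1$ is periodic and nonzero with zero mean. Hence $P_1$ does not converge to $\bar P_1$. Finally, $B^\tr\omega$ is periodic and, since $P$ is not constant, does not vanish identically. The frequencies therefore do not synchronize.
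\end{proof}

\section{Application to multi-converter power systems}\label{sec:app}
\subsection{Lossless ac power flow}
In a Kron-reduced power system, $\theta_i$ and $\omega_i$ are the voltage phase angle and frequency deviation of converter $i$. Theorem~\ref{thm:main} covers the dc power flow approximation. For lossless lines and constant voltage magnitudes, the ac flows are $f_j(\eta_j)=w_j\sin\eta_j$ with $w_j>0$. They satisfy Assumption~\ref{as:flow} only locally, so the next result is regional. Recall from Proposition~\ref{prop:kkt} that $\bar P$, $\bar\mu_\ell$, $\bar\mu_u$, and $\omega_s$ do not depend on the flows.

\begin{corollary}[\textbf{Region of attraction under ac power flow}]
Let $f_j(\eta_j)=w_j\sin\eta_j$, let Assumption~\ref{as:feas} hold, and let all nodes satisfy Condition~\ref{cond}. Suppose that \eqref{eq:flow} with $P=\bar P$ has a solution $\bar\theta$ such that $\bar\eta\coloneqq B^\tr\bar\theta$ satisfies $\norm{\bar\eta}_\infty<\pi/2$. Define $\mc S$ and the function $V$ in \eqref{eq:V} with this $\bar\theta$, and let
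\begin{align*}
0<c<\min\nolimits_jw_j\big(\cos\bar\eta_j-(\tfrac\pi2-|\bar\eta_j|)\sin|\bar\eta_j|\big).
\end{align*}
Then $\mc R_c\coloneqq\{\xi\in\mc D:\norm{B^\tr\theta}_\infty<\pi/2,\ V(\xi)\leq c\}$ is forward invariant. Moreover, there exist $C,\gamma>0$ such that all solutions in $\mc R_c$ satisfy $\norm{\xi(t)}_{\mc S}+\norm{\omega(t)-\omega_s\one}\leq C\mathrm{e}^{-\gamma t}\norm{\xi(0)}_{\mc S}$.
\end{corollary}
\begin{proof}
Write $V=\sum_jV_j(\eta_j)+\sum_iS_i$, where $\eta=B^\tr\theta$ and $V_j(\eta_j)=w_j\int_{\bar\eta_j}^{\eta_j}(\sin y-\sin\bar\eta_j)\,\mathrm{d}y$. Each $S_i$ is non-negative by Lemma~\ref{lem:pass}. Each $V_j$ is non-negative and convex on $[-\pi/2,\pi/2]$, and $V_j(\pm\pi/2)>c$. Choose $\eta'\in(\norm{\bar\eta}_\infty,\pi/2)$ with $V_j(\pm\eta')>c$ for all $j$, and replace the sine outside $[-\eta',\eta']$ by its tangent lines at $\pm\eta'$.

The modified flows satisfy Assumption~\ref{as:flow}. By convexity, both $\mc R_c$ and the $c$-sublevel set of the modified $V$ lie in $\{\norm{\eta}_\infty<\eta'\}$, so the two sets coincide. By \eqref{eq:Vprop}, the modified dynamics leave $\mc R_c$ invariant, and on this set they agree with the original dynamics. The estimate follows from Theorem~\ref{thm:main}, because $\norm{\xi}_{\mc S}$ is bounded on $\mc R_c$.
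\end{proof}

\subsection{Discussion}
Filters and nonlinear flows change neither $\bar P$ nor $\omega_s$. The formulas for the synchronous frequency and the power-sharing properties derived in~\cite{IG2024} therefore describe the limits obtained here.

Condition~\ref{cond} involves neither the network nor the operating point. By \eqref{eq:kbounds}, the simple rule $\tau k_I\leq m/2$ is always sufficient. As an example, the case study of~\cite{IG2024} uses $k_P=0.0048$, $k_I=0.0637$, and $m\geq0.0417$. If time is measured in seconds, Condition~\ref{cond} then holds for all $\tau\leq0.36~\mathrm{s}$.

A linear analysis of the engaged limiter is misleading. The transfer function $((m+k_P)s+k_I)/(s(\tau s+1))$, with Laplace variable $s$, is positive real whenever $\tau k_I\leq m+k_P$. By \eqref{eq:kbounds}, this bound exceeds $\kappa$ by a factor of more than two. It also grows without bound in $k_P$, whereas raising $k_P$ beyond $4m/3$ does not increase $\kappa$.

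Theorem~\ref{thm:sharp} concerns guarantees that hold for all networks. Its construction uses weakly damped nodes with widely differing parameters, and a given network may well be stable at larger gains.

\section{Conclusions and outlook}\label{sec:concl}
For feasible loads and setpoints and strongly monotone Lipschitz flows, the function $\kappa(m,k_P)$ in \eqref{eq:kappa} is the exact network-independent threshold on $\tau k_I$ for power-limiting droop control. Below it, the projected dynamics converge exponentially after a transient of optimal order. Above it, one node can prevent synchronization in a suitable network of otherwise compliant nodes. We have not decided the case $\tau k_I=\kappa$. Unlike~\cite{IG2026}, we have also not tracked how the rate depends on the graph and the gains. Further open questions concern lossy networks, line dynamics, and the threshold for networks of identical converters.

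\end{document}
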